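# An Elementary Derivation of the Robust Mean-Squared Error Estimator of Multiple Signals, with a Correction for an Odd Number of Real Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ben-Tal and Eldar studied the linear minimax estimation of $N$ norm-bounded signals that pass through one uncertain model matrix and are observed in correlated noise of uncertain covariance. Their main theorem gives the optimal estimator, for ellipsoidal-like uncertainty sets, by a semidefinite program whose size does not depend on $N$. We give a short, self-contained proof, valid for real signals when $N=1$ or $N$ is even, and for complex signals for every $N$. It uses neither the discrete Fourier transform nor the spectral theory of block circulant matrices. The restriction is necessary: for real signals and every odd $N\ge3$, the theorem as printed is false. In that case we prove that the same program yields an estimator whose worst-case error is at most $N^2/(N^2-1)$ times the optimum, and that this factor is sharp.

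**Key words.** Minimax Mean-Squared Error – Robust Estimation – Semidefinite Programming – Analysis of Variance – S-Lemma

## 1. Introduction and Summary of Main Results

### 1.1. Minimax MSE Estimator: One Signal and Several Signals

Suppose that a vector $x$ is to be recovered from $y=Hx+w$, where $w$ has mean zero and covariance $C$. A linear estimator $\hat x=Gy$ has mean-squared error (MSE)

$$\|(I-GH)x\|^2+\operatorname{Tr}(GCG^T).$$

Eldar, Ben-Tal and Nemirovski [4] minimized the worst value of this expression over an ellipsoid of signals and a ball of matrices $H$. They showed that the best $G$ solves a semidefinite program (SDP).

Beck, Ben-Tal and Eldar [2] allowed $C$ to be uncertain as well, and passed to $N$ signals that share the matrix $H$ and have equally correlated noise vectors. Each signal has its own norm bound, so the worst-case bias is the maximum of a convex quadratic form over a product of ellipsoids. Such maxima are hard to compute in general, and the usual semidefinite bounds are guaranteed only up to a logarithmic factor; see Juditsky and Nemirovski [6]. The main result of [2], Theorem 3 there, asserts that this estimation problem is nevertheless solved exactly by an SDP of size independent of $N$. Related problems with block circulant data are treated in [1, 3].

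### 1.2. An Elementary Proof

The proof in [2] first symmetrizes the estimator. It then develops a Fourier calculus for block circulant matrices, finds their eigenvectors, and uses these to maximize a block circulant form over the product of ellipsoids (Lemmas 3–5 and Theorem 4 there). Finally, it removes the uncertainty in $H$ by a lemma on robust matrix inequalities quoted from [4], a form of Petersen's lemma [8]. We know of no other proof.

We dispense with the Fourier and spectral theory altogether. A symmetrized estimator has the form

$$\hat x_k=A_0\bar y+A_1(y_k-\bar y),$$

where $\bar y$ is the average observation. The sum-of-squares identity of the analysis of variance (see, e.g., [11]) bounds its bias in one line. The bound is attained either by $(u,u,\dots,u)$ or by $(u,-u,\dots,u,-u)$.

We also do without the quoted lemma. The matrix inequality in the SDP is read directly as a comparison of two quadratic forms, and the homogeneous S-lemma [12] that compares them is proved in a few lines. That proof uses the two-vector step from the rank-one decomposition of Sturm and Zhang [10]. For other proofs see [5, 9], and for a recent direct proof of the strict form of Petersen's lemma see [7, Lemma B.10].

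Three elementary steps are kept from [2]: averaging over permutations, the Cauchy–Schwarz bound on the variance, and the use of Schur complements. They are proved here too, so no outside result is needed.

### 1.3. The Case of an Odd Number of Real Signals

The alternating test vector has average zero only for even $N$. For complex signals, roots of unity can replace the signs for every $N\ge2$. For real signals and odd $N\ge3$ there is no substitute, and **Theorem 3 of [2], which is stated for real signals and all $N$, fails**. The gap is in Lemma 3 of [2], where a complex eigenvector is used as a feasible point of a real problem. We have not seen this noted before. We give a counterexample for each odd $N\ge3$ and determine the largest possible loss.

### 1.4. Organization of the Paper

Section 2 sets up the problem. Section 3 derives the form of the estimator for general uncertainty sets, and Section 4 proves the SDP formulation. Section 5 treats an odd number of real signals. Two standard facts are proved in the appendix.

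## 2. Problem Formulation

All matrices are real. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\otimes$ is the Kronecker product, and $\operatorname{vec}$ stacks columns. We fix $L>0$ and an $m\times m$ matrix $T\succ0$, and put $\|u\|_T^2=u^*Tu$. We assume $N\ge2$; the case $N=1$ is covered in Remark 1.

As in [2], $\mathcal M(G_0,G_1)$ is the matrix of $N\times N$ blocks with $G_0$ on the diagonal and $G_1$ elsewhere. Such matrices are called *elementary block circulant*. Let $P$ be the $N\times N$ matrix with all entries $1/N$, and define

$$\mathcal D(A_0,A_1)=P\otimes A_0+(I-P)\otimes A_1=\mathcal M\Big(\frac{A_0+(N-1)A_1}{N},\ \frac{A_0-A_1}{N}\Big).\tag{1}$$

Every elementary block circulant matrix has this form, with $A_0=G_0+(N-1)G_1$ and $A_1=G_0-G_1$. Since $P$ and $I-P$ are complementary orthogonal projections, the matrices $\mathcal D(A_0,A_1)$ are multiplied and transposed argument by argument. Their diagonal blocks add up to $A_0+(N-1)A_1$.

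The observations are $y_k=Hx_k+w_k$ for $0\le k\le N-1$. The signals $x_k$ lie in $\mathbb R^m$ (*real signals*) or in $\mathbb C^m$ (*complex signals*), and satisfy $\|x_k\|_T\le L$. The $n\times m$ matrix $H$ lies in a nonempty set $\mathcal U_H$, and the covariance $\widetilde C$ of the stacked zero-mean noise lies in a nonempty set $\mathcal U_{\widetilde C}$. Write $x$ for the stacked signal and $\widetilde H=I\otimes H=\mathcal D(H,H)$. The robust MSE problem is

$$\min_{G\in\mathbb R^{mN\times nN}}R(G),\qquad R(G)=b(G)+v(G),\tag{2}$$

where

$$b(G)=\sup_{\|x_k\|_T\le L,\ H\in\mathcal U_H}\|(I-G\widetilde H)x\|^2,\qquad v(G)=\sup_{\widetilde C\in\mathcal U_{\widetilde C}}\operatorname{Tr}(G\widetilde CG^T).$$

## 3. The Structure of the Optimal Estimator: General Uncertainty Sets

The following statement and its averaging argument come from [2, Theorem 2].

**Theorem 1.** *Suppose that every matrix in $\mathcal U_{\widetilde C}$ is positive semidefinite and elementary block circulant. Then for each $G$ there are $A_0,A_1$ with $R(\mathcal D(A_0,A_1))\le R(G)$.*

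*Proof.* Relabeling the $N$ signals changes neither $\widetilde H$, nor $\widetilde C$, nor the set of admissible $x$. Hence, for each permutation matrix $\Pi$, the matrix $(\Pi\otimes I)G(\Pi\otimes I)^T$ has the same value of $R$ as $G$. The function $R$ is a supremum of convex quadratics, so its value at the average of these $N!$ matrices is at most $R(G)$. The average is unchanged by relabeling. Its diagonal blocks therefore agree, and so do its off-diagonal blocks. □

## 4. SDP Formulation: Ellipsoidal-like Uncertainty Sets

From now on the uncertainty sets are those of [2, Theorem 3]:

$$\begin{aligned}
\mathcal U_H&=\{H_0+\Delta:\ \|\Delta\|\le\rho_H\},\\
\mathcal U_{\widetilde C}&=\{\mathcal M(C_0+\Delta,B_0):\ \|\Delta\|\le\rho_C,\ \Delta=\Delta^T,\ C_0+\Delta\succeq0\},
\end{aligned}\tag{3}$$

where $\rho_H,\rho_C\ge0$ and $\widetilde C_0=\mathcal M(C_0,B_0)\succeq0$. We have $\widetilde C_0=\mathcal D(K_0,K_1)$ with

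$$K_0=C_0+(N-1)B_0,\qquad K_1=C_0-B_0.$$

Testing $\widetilde C_0$ on vectors $e\otimes z$ with $Pe=e$ or $Pe=0$ shows that $K_0,K_1\succeq0$.

We evaluate the variance first and the bias second.

**Lemma 1.** *For any $G$, let $S$ be the sum of the $N$ diagonal blocks of $G^TG$. Then*

$$v(G)=\operatorname{Tr}(G\widetilde C_0G^T)+\rho_C\|S\|,$$

*and the supremum defining $v(G)$ is attained at some $\Delta\succeq0$.*

*Proof.* The perturbation $\Delta$ adds $\operatorname{Tr}(\Delta S)\le\rho_C\|S\|$ to the trace. Equality holds for $\Delta=\rho_CS/\|S\|$, or for $\Delta=0$ if $S=0$. This $\Delta$ is admissible because $S\succeq0$ and $C_0\succeq0$. □

For an $m\times n$ matrix $A$, define the worst-case squared bias for one signal by

$$\beta(A)=\max\{\|(I-AH)u\|^2:\ u\in\mathbb R^m,\ \|u\|_T\le1,\ H\in\mathcal U_H\}.$$

Thus $\|(I-AH)u\|^2\le\beta(A)\|u\|_T^2$ for all $H\in\mathcal U_H$ and all real $u$. Treating real and imaginary parts separately extends this inequality to complex $u$.

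**Lemma 2.** *Let $G=\mathcal D(A_0,A_1)$ and $\mu=\max\{\beta(A_0),\beta(A_1)\}$. Then $b(G)\le NL^2\mu$, with equality if $N$ is even or the signals are complex.*

*Proof.* Put $E_j=I-A_jH$, and write $x_k=\bar x+d_k$, where $\bar x$ is the average of the $x_k$. The $k$th block of $(I-G\widetilde H)x$ is $E_0\bar x+E_1d_k$. Since $\sum_kd_k=0$,

$$\|(I-G\widetilde H)x\|^2=N\|E_0\bar x\|^2+\sum_k\|E_1d_k\|^2.\tag{4}$$

The right side is at most

$$\mu\Big(N\|\bar x\|_T^2+\sum_k\|d_k\|_T^2\Big)=\mu\sum_k\|x_k\|_T^2\le NL^2\mu.$$

If $(u,H)$ attains $\beta(A_0)$, then $x_k=Lu$ makes (4) equal to $NL^2\beta(A_0)$. If $(u,H)$ attains $\beta(A_1)$, take $x_k=(-1)^kLu$ for even $N$, or $x_k=e^{2\pi\mathrm ik/N}Lu$ for complex signals. Then $\bar x=0$, and (4) equals $NL^2\beta(A_1)$. □

It remains to describe $\beta$ by a linear matrix inequality. We use the matrix of [2, 4],

$$\mathcal L(A,\tau,\lambda)=\begin{pmatrix}\tau I-\lambda T^{-1}&T^{-1/2}(I-AH_0)^T&0\\(I-AH_0)T^{-1/2}&I&-\rho_HA\\0&-\rho_HA^T&\lambda I\end{pmatrix}.$$

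**Lemma 3.** *We have $\beta(A)\le\tau$ if and only if $\mathcal L(A,\tau,\lambda)\succeq0$ for some $\lambda\in\mathbb R$.*

*Proof.* For $(u,z)\in\mathbb R^m\times\mathbb R^n$, put $r=(I-AH_0)u-\rho_HAz$ and consider the quadratic forms

$$f=\tau\|u\|_T^2-\|r\|^2,\qquad g=\|u\|^2-\|z\|^2.$$

The vectors $\Delta u$ with $\|\Delta\|\le\rho_H$ are exactly the vectors $\rho_Hz$ with $\|z\|\le\|u\|$; for $u\ne0$, take $\Delta=\rho_Hzu^T/\|u\|^2$. So $\beta(A)\le\tau$ says that $f\ge0$ wherever $g\ge0$.

The quadratic form of $\mathcal L$ at $(T^{1/2}u,p,z)$ is $f-\lambda g+\|p+r\|^2$. So $\mathcal L\succeq0$ says that $f\ge\lambda g$ everywhere, and its last diagonal block forces $\lambda\ge0$. The claim now follows from Lemma 4 in the appendix. □

We can now state and prove the main theorem.

**Theorem 2.** *Consider problem (2) with the uncertainty sets (3) and $\mathcal M(C_0,B_0)\succeq0$. Suppose that $N$ is even or that the signals are complex. Then (2) has the same optimal value as the SDP*

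$$\min\ \ NL^2\tau+t_0+(N-1)t_1+\rho_Ct_2\tag{5}$$

*subject to*

$$\mathcal L(A_j,\tau,\lambda_j)\succeq0,\qquad\begin{pmatrix}t_j&a_j^T\\a_j&I\end{pmatrix}\succeq0,\qquad j=0,1,$$

$$\begin{pmatrix}Y&A_0^T\\A_0&I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}Z&A_1^T\\A_1&I\end{pmatrix}\succeq0,$$

$$Y+(N-1)Z\preceq X,\qquad\begin{pmatrix}t_2&\operatorname{vec}(X)^T\\\operatorname{vec}(X)&t_2I\end{pmatrix}\succeq0.$$

*Here $a_j=\operatorname{vec}(A_jK_j^{1/2})$. The variables are $A_0,A_1\in\mathbb R^{m\times n}$, symmetric $X,Y,Z\in\mathbb R^{n\times n}$, and $\tau,\lambda_0,\lambda_1,t_0,t_1,t_2\in\mathbb R$. The matrix*

$$G=\mathcal M(G_0,G_1),\qquad G_0=\tfrac1N\big(A_0+(N-1)A_1\big),\qquad G_1=\tfrac1N(A_0-A_1),$$

*solves (2) if and only if $(A_0,A_1)$ is part of an optimal solution of (5). If $\mathcal M(C_0,B_0)\succ0$, then (2) has exactly one solution, and it is of this form.*

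*Proof.* By Lemma 1, $R$ is unchanged if only perturbations $\Delta\succeq0$ are kept in $\mathcal U_{\widetilde C}$. The remaining covariances are positive semidefinite, so Theorem 1 lets us restrict (2) to matrices $G=\mathcal D(A_0,A_1)$. For these, $S=A_0^TA_0+(N-1)A_1^TA_1$ and $G\widetilde C_0G^T=\mathcal D(A_0K_0A_0^T,A_1K_1A_1^T)$. Lemmas 1 and 2 give $R(G)=\Phi(A_0,A_1)$, where

$$\Phi(A_0,A_1)=NL^2\max_{j=0,1}\beta(A_j)+\|a_0\|^2+(N-1)\|a_1\|^2+\rho_C\|S\|.\tag{6}$$

Now fix $A_0,A_1$ in (5). By Lemma 3 and by Lemma 5 in the appendix, the constraints hold for some $\lambda_0,\lambda_1$ exactly when

$$\tau\ge\beta(A_j),\quad t_j\ge\|a_j\|^2\quad(j=0,1),$$

$$Y\succeq A_0^TA_0,\quad Z\succeq A_1^TA_1,\quad X\succeq Y+(N-1)Z,\quad t_2\ge\|X\|.$$

These imply $X\succeq S\succeq0$. Hence $\|S\|^2\le\operatorname{Tr}(XS)\le\|X\|\|S\|$, and so $t_2\ge\|S\|$. The objective is therefore at least $\Phi(A_0,A_1)$. It takes this value when $\tau=\max_j\beta(A_j)$ and the other inequalities are equalities. Thus both (2) and (5) amount to minimizing $\Phi$.

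If $\widetilde C_0\succ0$, then $R$ is the positive definite quadratic form $\operatorname{Tr}(G\widetilde C_0G^T)$ plus a finite nonnegative convex function. It therefore has exactly one minimizer, which has the form (1) by Theorem 1. □

*Remark 1 (one signal).* For $N=1$ we have $b(G)=L^2\beta(G)$ and $S=G^TG$, and no symmetrization is needed. In (5), put $A_0=G$, identify $Y$ with $X$, and delete $A_1,\lambda_1,t_1,Z$ together with their constraints. The argument above then proves the single signal result [2, Theorem 1].

*Remark 2 (existence).* The minimum in (2) is attained for singular $\widetilde C_0$ too. Let $s(G)^2$ be the maximum of $\|G\widetilde Hx\|^2+\operatorname{Tr}(G\widetilde CG^T)$ over the admissible $x$, $H$ and $\widetilde C\succeq0$. Then $s$ is a seminorm, $R$ is constant along its kernel, and the triangle inequality gives $\sqrt{R(G)}\ge s(G)-\sqrt{R(0)}$. So the continuous function $R$ attains its minimum on a complement of that kernel. Theorem 2, applied to complex signals, then shows that (5) is solvable for every $N\ge2$.

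## 5. An Odd Number of Real Signals

In the remaining case, the same argument gives a sharp approximation bound.

**Theorem 3.** *Consider problem (2) with the uncertainty sets (3), $\mathcal M(C_0,B_0)\succeq0$, real signals and odd $N\ge3$. Let $\Phi_*$ be the optimal value of (5), and let $G_*=\mathcal D(A_0,A_1)$ be formed from any optimal solution of (5). Then*

$$\Big(1-\frac1{N^2}\Big)\Phi_*\ \le\ \min_GR(G)\ \le\ R(G_*)\ \le\ \Phi_*.\tag{7}$$

*For each such $N$, there are instances with $m=n=1$ and $\mathcal M(C_0,B_0)\succ0$ in which $R(G_*)/\min_GR(G)$ is arbitrarily close to $N^2/(N^2-1)$.*

*Proof.* In the proof of Lemma 2, the choice $x_k=(-1)^kLu$ now gives $d_k=((-1)^k-1/N)Lu$. Since $\sum_k((-1)^k-1/N)^2=N-1/N$, the value of (4) is at least $(N-1/N)L^2\beta(A_1)$. The upper bound and the constant test vector are unaffected. The variance is nonnegative, so

$$(1-N^{-2})\,\Phi(A_0,A_1)\le R(\mathcal D(A_0,A_1))\le\Phi(A_0,A_1)$$

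for all $A_0,A_1$. Neither the restriction to matrices (1) nor the identification of (5) with the minimization of $\Phi$ used parity. This proves (7).

For sharpness, take $m=n=1$, $H_0=T=L=1$ and $\rho_H=\rho_C=0$. For $0<\delta<1$, let

$$C_0=\frac1\delta,\qquad B_0=\frac{\delta-1/\delta}{N-1}.$$

Then $K_0=\delta$ and $K_1>0$, so $\widetilde C_0\succ0$. Formula (6) becomes

$$\Phi=N\max_j(1-A_j)^2+K_0A_0^2+(N-1)K_1A_1^2.$$

A minimizer lies in $[0,1]^2$, because projecting any other point onto this square lowers $\Phi$. It also has $A_0=A_1$, because otherwise reducing the larger to the smaller lowers $\Phi$. For $A_0=A_1=a$ we have $\Phi=N\big((1-a)^2+a^2/\delta\big)$, which is also $R(aI)$. Hence

$$G_*=\frac{\delta}{1+\delta}I,\qquad R(G_*)=\frac N{1+\delta}.$$

Compare this with $G=P$, which estimates every signal by $\bar y$. Its variance is $K_0=\delta$. Its squared bias $\sum_kx_k^2-\frac1N(\sum_kx_k)^2$ is convex, so it is maximized over the cube at a vector of signs. As $N$ is odd, the least value of $|\sum_kx_k|$ on such vectors is $1$. Therefore

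$$R(P)=N-\frac1N+\delta.$$

As $\delta\to0$, the ratio $R(G_*)/R(P)$ tends to $N^2/(N^2-1)$. Together with (7), this proves the last claim. □

*Example.* In the instance above, let $N=3$ and $\delta=1/20$, so that $C_0=20$ and $B_0=-9.975$. All hypotheses of [2, Theorem 3] hold. The SDP returns $G_*=I/21$, with worst-case MSE $20/7\approx2.857$. The sample mean has the smaller worst-case MSE $163/60\approx2.717$.

We do not know whether some other SDP of size independent of $N$ is exact for an odd number of real signals.

## Appendix. Known Results

**Lemma 4 (homogeneous S-lemma).** *Let $f,g$ be real quadratic forms, with $g$ positive somewhere. Then $f\ge0$ wherever $g\ge0$ if and only if there is $\lambda\ge0$ with $f\ge\lambda g$ everywhere.*

*Proof.* The "if" part is clear. For the converse, put $\lambda=\inf\{f(\xi):g(\xi)=1\}\in[0,\infty)$. By homogeneity and the hypothesis, $f\ge\lambda g$ wherever $g\ge0$. It remains to show that $f(\eta)\ge-\lambda$ when $g(\eta)=-1$.

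Let $g(\xi)=1$. The quadratic $t\mapsto g(t\xi+\eta)$ has leading coefficient $1$ and constant term $-1$, so it has a real root $t$. Every quadratic form $q$ satisfies

$$q(t\xi+\eta)+q(\xi-t\eta)=(1+t^2)\big(q(\xi)+q(\eta)\big).$$

Taking $q=g$ shows that $g$ vanishes at both vectors on the left. Taking $q=f$ then gives $f(\xi)+f(\eta)\ge0$. The infimum over $\xi$ yields $f(\eta)\ge-\lambda$. □

**Lemma 5 (Schur complements).** *For a symmetric matrix $W$, a matrix $A$, a vector $a$ and a scalar $t$,*

$$\begin{pmatrix}W&A^T\\A&I\end{pmatrix}\succeq0\iff W\succeq A^TA,\qquad\begin{pmatrix}t&a^T\\a&tI\end{pmatrix}\succeq0\iff t\ge\|a\|.$$

*Proof.* The quadratic form of the first matrix at $(p,q)$ is $p^T(W-A^TA)p+\|Ap+q\|^2$. The least eigenvalue of the second matrix is $t-\|a\|$. □
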